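# Row-wise AdaGrad Is Optimal for Its Memory: State–Sample Trade-offs in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-wise AdaGrad, Adafactor and SM3 keep much less state than entry-wise AdaGrad, and their worst-case guarantees are weaker. We ask whether a better use of the same memory, or a better learning-rate schedule, can close this gap when the task is to minimize one fixed convex function. We consider the $d$-dimensional stochastic problems on which entry-wise AdaGrad has error $O(1/\sqrt T)$. Among all methods that compute their step sizes from squared gradients and keep $S$ bits of state, the minimax error for $T\ge d^4$ is $\sqrt{d/(ST)}$ up to logarithmic factors. Row-wise AdaGrad attains this rate. We then allow the update direction and the state to be arbitrary functions of the whole gradient, which includes orthogonalization, low-rank projection and sketching. Such methods still lose a power of $d/S$, and they match AdaGrad within a constant factor if and only if $S=\Omega(d)$. In contrast, separable objectives with coordinate-wise noise bounds need no state at all, up to a logarithmic factor.

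## 1 Introduction

Adaptive gradient methods pay for their step sizes with memory. AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) and Adam (Kingma & Ba, 2015) store a second-moment statistic for every parameter, so their state is at least as large as the model. Many optimizers reduce this cost by sharing, factoring or sketching the statistics. Examples include Adafactor (Shazeer & Stern, 2018), SM3 (Anil et al., 2019) and Adam-mini (Zhang et al., 2025).

For an $m\times n$ parameter matrix, the simplest such design keeps one statistic per row or per column. Zhang, Yu & Zhao (2026) derive the resulting algorithms, Row-AdaGrad and Column-AdaGrad, by minimizing a mirror descent regret bound over row-wise or column-wise proximal functions. Row-AdaGrad stores $m$ numbers in place of $mn$. When the gradient scales are not aligned with the rows, its guarantee on the cube requires up to $n$ times as many samples as that of entry-wise AdaGrad. They propose the search for richer proximal functions as a direction for future work. How much can any design gain with the same memory?

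Comparing regret bounds cannot answer this question for an optimizer, because regret charges for every iterate and optimization charges only for the output. An optimizer may take large steps to train the coordinates with small gradients, let the other coordinates oscillate, and repair them later with small steps. On separable objectives this strategy nearly matches AdaGrad with no state (Proposition 2). A lower bound must defeat every such schedule, including those that train different subsets of the coordinates at different times.

In this work, we prove two such lower bounds. Write $d=mn$, and normalize the problem so that entry-wise AdaGrad has error $O(1/\sqrt T)$. Theorem 1 concerns methods whose step sizes are computed from squared gradients, with any schedule and any randomization. With $\ln d\le S\le d$ bits of state, their minimax error is
$$
\widetilde\Theta\Big(\sqrt{\frac{d}{S\,T}}\Big)\qquad\text{for } T\ge d^4 .
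$$
Row-AdaGrad attains this rate, so its factor $n$ in samples is unavoidable at its memory, up to logarithms. Theorem 2 concerns methods whose update direction and state may depend arbitrarily on the whole gradient. Their error is at least of order $(d/S)^{1/10}/\sqrt T$, for $d^{4/9}\le S\le cd$ and $T\ge d/S$.

Both proofs use a convex objective with two kinds of coordinates. *Signal* coordinates must travel a long way to reach the optimum. *Guard* coordinates must stay near their optimal values, since otherwise the gradient on the signal coordinates vanishes. Repairs therefore cannot be postponed. For Theorem 1, each guard has a hidden stability threshold, and one guard driven past its threshold halts all progress until a rare gradient arrives. A vector of step sizes that is described by $S$ bits and respects every threshold must be small on average. For Theorem 2, we show that a large move on the signal coordinates also displaces the guards, and that a small state cannot undo this displacement.

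In summary, we determine the state–sample trade-off for second-moment methods, and we show that linear state remains necessary well beyond them. The exponent in Theorem 2 does not match the upper bound, and we leave the optimal exponent for that larger class open.

## 2 Stochastic Convex Optimization with Bounded Optimizer State

In this section, we define the problems and the two classes of methods. We identify $m\times n$ matrices with vectors in $\mathbb R^d$. The domain is $\mathcal X=[-1,1]^d$, and $\Pi$ denotes entry-wise clipping to $\mathcal X$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Problem Class

A *problem* consists of a convex function $f:\mathcal X\to\mathbb R$ and a stochastic oracle. When queried at $x$, the oracle uses fresh randomness to return a vector $g$ with $\mathbb E g\in\partial f(x)$. The law of $g$ depends only on $x$. The *scale* $\Gamma$ of the problem is defined by
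$$
\Gamma^2=\inf_{w\in\mathbb R^d_{++}}\Big(\sum_i w_i\Big)\,\sup_{x\in\mathcal X}\ \mathbb E\sum_i \frac{g_i^2}{w_i}.
$$
The two factors are the trace term and the dual-norm term that are balanced in the derivation of AdaGrad. If $\mathbb E g_i^2\le\sigma_i^2$ at every point, then $\Gamma\le\sum_i\sigma_i$. By the Cauchy–Schwarz inequality, every trajectory satisfies
$$
\sum_i\Big(\mathbb E\sum_{t=1}^T g_{t,i}^2\Big)^{1/2}\le\Gamma\sqrt T. \tag{1}
$$
Hence the average iterate of entry-wise AdaGrad has expected error $O(\Gamma/\sqrt T)$ in every dimension.

### 2.2 Second-Moment Methods and Proximal Methods

A method keeps its iterate $x_t$ and a state $z_t\in\{0,1\}^S$. It also has free access to the step counter and to an unlimited random seed $\omega$, independent of the problem and the oracle. The seed determines $(x_1,z_1)$. Computation within a step is unrestricted. After $T$ steps, the method outputs a convex combination $\hat x$ of its iterates, with coefficients that depend only on $\omega$.

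**Definition 1 (Second-Moment Method).** At step $t$, the method computes $z_{t+1}$ and step sizes $\eta_t\in[0,\infty)^d$ as arbitrary functions of $(t,\omega,z_t,|g_t|)$, where $|g_t|$ is taken entry-wise. It then sets
$$
x_{t+1}=\Pi(x_t-\eta_t\odot g_t).
$$

This is mirror descent with any diagonal proximal function built from squared gradients. With their accumulators stored in finite precision, it includes Row-AdaGrad, Column-AdaGrad and SM3. It also includes Adafactor and Adam-mini without momentum or weight-dependent terms, as well as sign descent, gradient clipping and block coordinate schedules.

**Definition 2 (Proximal Method).** At step $t$, the method computes $z_{t+1}$ and nondecreasing 1-Lipschitz maps $F_{t,i}:[-1,1]\to[-1,1]$ as arbitrary functions of $(t,\omega,z_t,g_t)$. It then sets $x_{t+1,i}=F_{t,i}(x_{t,i})$.

Every second-moment method is a proximal method. So is every update $x_{t+1}=\Pi(\lambda_t\odot x_t-D_t)$ with weight decay $\lambda_t\in[0,1]^d$ and a direction $D_t$ computed from the state and the gradient. For example, $D_t$ may be the orthogonalized gradient matrix. Some restriction on the use of $x_t$ is unavoidable, since an unrestricted method could store AdaGrad's accumulators in the low-order digits of the weights.

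Let $\mathcal E_{\rm sm}(d,S,T)$ and $\mathcal E_{\rm prox}(d,S,T)$ be the minimax values of $\mathbb E f(\hat x)-\min f$ for the two classes, over problems with $\Gamma\le1$. Running Row-AdaGrad on a reshaping with about $S/4$ rows, with approximate accumulators, gives the following upper bound. The proof is in Appendix A.

**Proposition 1.** *For $4\le S\le 4d$ and $T\ge1$,*
$$
\mathcal E_{\rm prox}(d,S,T)\le\mathcal E_{\rm sm}(d,S,T)\le 56\sqrt{\frac{d}{ST}} .
$$

## 3 Gated Objectives

In this section, we explain why a hard instance must couple its coordinates, and we develop the tools that both lower bounds share.

### 3.1 Separable Objectives Need No State: A Motivating Example

The natural candidate for a hard instance is a separable function with widely varying noise levels. A decaying step size solves it, as Appendix B shows.

**Proposition 2.** *Let $f(x)=\sum_i f_i(x_i)$, and suppose $\mathbb E g_i^2\le\sigma_i^2$ with $\sum_i\sigma_i\le1$. Let $J=\lceil\log_2d\rceil+1\le T$. Projected SGD, with a randomized scalar schedule that does not depend on the problem, has expected last-iterate error at most $10/\sqrt{\lfloor T/J\rfloor}$.*

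### 3.2 The Gate

Partition the coordinates into a signal set $L$ and a guard set $A$. Let $\ell$ be a linear function of $x_L$ with $|\ell|\le\gamma$ on $\mathcal X$, and let $h$ be a convex function of $x_A$ with minimum $0$. Define
$$
f=\ell+\chi(h-\ell),\qquad \chi(y)=\int_0^y \operatorname{clip}_{[0,1]}\Big(\frac u\gamma-1\Big)\,du,\qquad p=1-\chi'(h-\ell). \tag{2}
$$
The function $\chi$ is convex, nondecreasing, and zero on $(-\infty,\gamma]$. This gives four properties.

- **(G1)** $f$ is convex, $f\ge\ell$, and $\min f=\min\ell$.
- **(G2)** $p\nabla\ell+(1-p)\nabla h\in\partial f$ for any subgradient $\nabla h$ of $h$.
- **(G3)** $p(x)=0$ whenever $h(x)\ge3\gamma$.
- **(G4)** Changing $\ell(x)$ by $\varepsilon$ changes $p(x)$ by at most $|\varepsilon|/\gamma$.

### 3.3 From One Horizon to All Longer Horizons

**Lemma 1.** *Fix one of the two classes of methods. Consider a random problem of scale at most $\Gamma$, with a linear function $\ell\le f$ such that $\min\ell=\min f$. Suppose that every $S$-bit method in the class has $\mathbb E[\ell(x_{T_0+1})-\min\ell]\ge\Delta$. Then for all $T\ge T_0$, the minimax error of the class is at least*
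$$
\frac{\Delta}{3\Gamma}\sqrt{\frac{T_0}{T}} .
$$

*Proof.* We have $f(\hat x)\ge\ell(\hat x)$. By linearity, $\mathbb E\ell(\hat x)$ is unchanged if $\hat x$ is replaced by an iterate drawn according to the output coefficients. That iterate is the last iterate of a method that stops moving at a time chosen by its seed. It therefore suffices to bound $\ell$ at the last iterate.

Let $\alpha=T_0/(2T)$. Use the objective $\sqrt\alpha f/\Gamma$, with an oracle that returns $g/(\Gamma\sqrt\alpha)$ with probability $\alpha$ and returns $0$ otherwise. This problem has scale at most $1$.

Condition on the steps at which the original oracle is called. With probability at least $1/2$, there are at most $T_0$ of them. Between calls, the state and the updates are determined by the current state and the seed, so we may merge those steps into the preceding call or into the initialization. The result is an $S$-bit method of the same class. Indeed, a zero gradient does not move a second-moment method, and the maps of Definition 2 are closed under composition. The expected error is therefore at least $\frac12\Delta\sqrt\alpha/\Gamma$. ∎

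## 4 Deriving the Minimax Rate for Second-Moment Methods

Throughout this section, $d$ is sufficiently large, $S\le d$ and $T\le d^4$. We set
$$
\beta=d^{-1/2},\qquad \nu=d^{-3/2},\qquad \rho=d^{-2},\qquad \Lambda=\log_2(2d^2).
$$

### 4.1 An Instance with Hidden Stability Thresholds

Each coordinate is independently a guard or a signal coordinate, with probability $1/2$ each. A guard has weight $w_i=d/r_i$, where $r_i$ is uniform on $\{1,\dots,d\}$. A signal coordinate has weight $w_i=1$ and a uniform sign $\xi_i$. Write $\|x\|_w^2=\sum_{i\in A}w_ix_i^2$, and define $f$ by (2) with
$$
\ell(x)=-\nu\sum_{i\in L}\xi_ix_i,\qquad h(x)=6\nu d\,\|x\|_w,\qquad \gamma=\nu d .
$$
By (G3), $p(x)=0$ whenever $\|x\|_w\ge1/2$.

A step is *rare* with probability $\rho$. Otherwise it is *live* if $\|x\|_w<1/2$, and *frozen* if not. The oracle answers as follows.

- On a frozen step, $g=0$.
- On a live step, the entries of $g$ are independent signs with means $-\theta_i$, where
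$$
\theta_i=\frac{\nu\,p(x)\,\xi_i}{1-\rho}\quad(i\in L),\qquad \theta_i=\beta w_ix_i\quad(i\in A).
$$
- On a rare step, $g_i=0$ for $i\in L$. The oracle draws one sign $\zeta$ with mean $(1-p(x))/2$, and for $i\in A$ it returns
$$
g_i=\rho^{-1}\Big[(1-\rho)\beta w_ix_i\,\mathbf 1\{\|x\|_w<1/2\}+2\zeta\,\nabla_ih(x)\Big].
$$

On a live step, $|\theta_i|\le2\nu$ on $L$, and $|\theta_i|\le\beta\sqrt{w_i}\,\|x\|_w\le1/2$ on $A$. Averaging over the three cases gives $\mathbb E g=p\nabla\ell+(1-p)\nabla h$, so the oracle is valid by (G2). Live steps push the guards away from their optimum, and rare steps cancel this push in expectation.

In the norm $(\sum_i g_i^2/w_i)^{1/2}$, the bracketed vector has length at most $\beta/2+12\nu d=12.5\beta$. Hence
$$
\mathbb E\sum_i\frac{g_i^2}{w_i}\le d+\rho^{-1}(12.5\beta)^2\le158\,d,\qquad\text{and so}\qquad \Gamma^2\le158\,d\sum_iw_i. \tag{3}
$$

### 4.2 Step Sizes That the Guards Tolerate

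Every live gradient satisfies $|g|=\mathbf 1$. During a run of live steps, the step sizes are therefore determined by the state at the start of the run.

Fix the seed $\omega$. For $t_0\le t\le T$ and a state $z$, let $\eta_{t_0},\dots,\eta_t$ be the step sizes used when $z_{t_0}=z$ and all these steps are live. We call
$$
v=\frac\beta\Lambda\sum_{s=t_0}^t\eta_s
$$
a *plan*. There are at most $d^82^S$ plans, and they do not depend on the instance. A plan is *safe* if $w_iv_i\le1$ for every guard $i$.

**Lemma 2.** *Let $B=1+2\ln(8d^82^S)$. With probability at least $7/8$ over $(A,w)$, every safe plan satisfies $\sum_{i=1}^d\min\{v_i,1\}\le B$.*

*Proof.* For a fixed plan, coordinate $i$ violates safety with probability
$$
\tfrac12\Pr(r_i<dv_i)\ge\tfrac12\big(\min\{v_i,1\}-1/d\big),
$$
independently over $i$. A plan with $\sum_i\min\{v_i,1\}>B$ is thus safe with probability at most $e^{-(B-1)/2}$. A union bound over the plans completes the proof. ∎

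We next divide the live steps into *stages*. A stage begins at the first live step not yet assigned to a stage, and it continues through consecutive live steps. It ends when the run of live steps ends, or with the first step that makes its accumulated plan unsafe, whichever comes first. Let $N$ be the number of stages.

**Lemma 3.** *For every instance and every seed, $\mathbb E N\le C(\rho T+1)$.*

*Proof.* Call a stage *lucky* if its final plan is unsafe and $\|x\|_w<1/2$ still holds after its last step. After any other stage, no live step occurs before the next rare step. So the expected number of stages that are not lucky is at most $\rho T+1$. It suffices to show that, given the history at its start, a stage fails to be lucky with probability at least $c$.

Let the stage start at $t_0$, and let $t_1$ be the first time at which the plan from $(t_0,z_{t_0})$ is unsafe. If there is no such time, the stage cannot be lucky. Otherwise, choose a guard $i$ that violates safety at $t_1$. Put $\lambda=\beta w_i\le\sqrt{w_i}$, and let $a_t$ be the planned step sizes of this guard. These numbers are fixed at time $t_0$, and $\lambda\sum_{t=t_0}^{t_1}a_t>\Lambda$.

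In a lucky stage, $|x_{t,i}|<1/(2\sqrt{w_i})$ for $t_0\le t\le t_1+1$. No clipping then occurs, so $a_t=|x_{t+1,i}-x_{t,i}|<1/\sqrt{w_i}$. We may therefore assume that $\lambda a_t\le1$ for all $t$. Define
$$
P_t=\prod_{s=t_0}^t(1+\lambda a_s),\qquad b_t=\frac{a_t}{P_t}.
$$
Since $1+y\ge2^y$ on $[0,1]$, we have $P_{t_1}\ge2^\Lambda\ge2\sqrt T$. Telescoping gives $\lambda\sum_tb_t=1-1/P_{t_1}\ge1/2$, and hence
$$
\|b\|_2\ge\frac1{2\lambda\sqrt T}.
$$

While the stage is running, let $\varepsilon_t=-g_{t,i}-\lambda x_{t,i}$. After it ends, let $\varepsilon_t$ be an independent fair sign. These are martingale differences with $|\varepsilon_t|\le3/2$ and conditional variance at least $3/4$. Put
$$
Z=x_{t_0,i}+\sum_{t=t_0}^{t_1}b_t\varepsilon_t .
$$
In a lucky stage, $x_{t+1,i}=(1+\lambda a_t)x_{t,i}+a_t\varepsilon_t$ throughout, so
$$
|Z|=\frac{|x_{t_1+1,i}|}{P_{t_1}}\le\frac1{4\lambda\sqrt T}\le\frac{\|b\|_2}2 .
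$$
On the other hand, $\mathbb E Z^2\ge x_{t_0,i}^2+\frac34\|b\|_2^2$. The Azuma–Hoeffding inequality gives $\mathbb E(\sum_tb_t\varepsilon_t)^4\le C\|b\|_2^4$, so $\mathbb E Z^4\le C(\mathbb E Z^2)^2$. By the Paley–Zygmund inequality,
$$
\Pr\big(|Z|>\|b\|_2/2\big)\ge\Pr\big(Z^2>\tfrac13\mathbb E Z^2\big)\ge\frac49\cdot\frac{(\mathbb E Z^2)^2}{\mathbb E Z^4}\ge c. \qquad ∎
$$

### 4.3 Progress on the Signal Coordinates

Lemmas 2 and 3 limit the total step size on most coordinates. The method may still take very large steps on a few coordinates, and on all coordinates at the end of a stage. We treat those steps by an information bound.

**Lemma 4.** *Fix $(\omega,A,w)$ for which the conclusion of Lemma 2 holds. Then, averaging over $\xi$ and the oracle,*
$$
\mathbb E\sum_{i\in L}\xi_ix_{T+1,i}\le\frac{2\nu\Lambda B}{\beta}\,\mathbb E N+\nu\sqrt{2d\,\big(7T+4BT+4d\,\mathbb E N\big)} .
$$

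*Proof.* For a live step, let $v$ be the plan of its stage accumulated through that step. The step is *ordinary* for $i\in L$ if $v$ is safe and $v_i\le1$, and it is *exceptional* for $i$ otherwise. This is decided before the signs of the step are drawn. Lemma 2 has two consequences.

- In each stage, the sum of $\eta_{t,i}$ over ordinary pairs $(t,i)$ is at most $\Lambda B/\beta$.
- There are at most $BT+dN$ exceptional pairs, since a safe step has at most $B$ of them and each stage has at most one unsafe step.

Define a shadow gradient $\tilde g_{t,i}$. On an ordinary step, it is a fair sign, coupled to differ from $g_{t,i}$ with probability $|\theta_i|/2\le\nu$ and independent of the other coordinates given the past. On all other steps, it equals $g_{t,i}$. Let $\tilde x_{1,i}=x_{1,i}$ and $\tilde x_{t+1,i}=\Pi(\tilde x_{t,i}-\eta_{t,i}\tilde g_{t,i})$. Clipping is 1-Lipschitz, so
$$
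\mathbb E\sum_{i\in L}|x_{T+1,i}-\tilde x_{T+1,i}|\le\frac{2\nu\Lambda B}\beta\,\mathbb E N. \tag{4}
$$

Now fix $\xi$ and $i\in L$. Consider the record consisting of the step types, the entries $g_{t,j}$ for $j\ne i$, and the entries $\tilde g_{t,i}$. Since $|\tilde g_{t,i}|=|g_{t,i}|$, this record determines the step sizes, the coordinates $x_{t,j}$ for $j\neq i$, and $\tilde x_{t,i}$. Let $K_i$ be the Kullback–Leibler divergence of its law from its law in the instance with $\xi_i$ replaced by $0$.

By (G4), this replacement changes $p$ by at most $1/d$, whatever the value of $x_{t,i}$. Signs with means $\theta,\theta'$ have divergence at most $(\theta-\theta')^2/(1-\theta'^2)$. We apply the chain rule, using convexity to condition also on $x_{t,i}$. The contributions to $K_i$ are at most:

- $6\nu^2/d$ per live step, from the other signal coordinates;
- $4\nu^2$ per step that is exceptional for $i$;
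- $d^{-2}$ per rare step, from the sign $\zeta$.

Since $\rho/d=\nu^2$, summing gives
$$
\sum_{i\in L}K_i\le\nu^2\big(7T+4BT+4d\,\mathbb E N\big). \tag{5}
$$
In the modified instance, the law of $\tilde x_{T+1,i}$ does not depend on $\xi_i$. Pinsker's inequality therefore gives $\mathbb E[\xi_i\tilde x_{T+1,i}]\le\mathbb E_\xi\sqrt{2K_i}$. The lemma follows from (4), (5) and the Cauchy–Schwarz inequality. ∎

We now choose the horizon $T_0=\lfloor c_1d^4/(B\Lambda)\rfloor$, where $c_1$ is a small absolute constant. For large $d$ we have $T_0\ge d^2$, so Lemma 3 gives $\mathbb E N\le CT_0/d^2$. The bound in Lemma 4 is then at most $C(c_1+\sqrt{c_1})\,d\le d/4$.

Next, $\Pr(|L|\ge d/2)\ge1/2$. By Markov's inequality, $\sum_iw_i\le8d(1+\ln d)$ with probability at least $7/8$. These two events and the event of Lemma 2 hold together with probability at least $1/4$, and none of them involves $\xi$. On their intersection, the conditional expectation of $\ell(x_{T_0+1})-\min\ell$ is at least $\nu(d/2-d/4)$.

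When $\sum_iw_i>8d(1+\ln d)$, we replace the instance by the zero problem. By (3), Lemma 1 then applies with
$$
\Delta=\frac{\nu d}{16},\qquad \Gamma\le Cd\sqrt{\ln d},\qquad T_0\ge\frac{c\,d^4}{(S+\ln d)\ln d}.
$$
Together with Proposition 1, this proves our main result.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $d$, all $4\le S\le d$ and all $T\ge d^4$,*
$$
\frac{c}{\ln d}\sqrt{\frac{d}{(S+\ln d)\,T}}\ \le\ \mathcal E_{\rm sm}(d,S,T)\ \le\ 56\sqrt{\frac d{S\,T}} .
$$

**Remark 1.** For an $m\times n$ matrix and a state of $m$ numbers of logarithmic length, the minimax error is $\widetilde\Theta(\sqrt{n/T})$, which is the rate of Row-AdaGrad. By transposition, Column-AdaGrad is optimal for a state of $n$ numbers. On square matrices, keeping both row and column statistics, as Adafactor and SM3 do, can improve the worst case only by logarithmic factors.

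**Remark 2.** Momentum over a fixed window does not help at long horizons, even if its storage is free. Suppose that $g_t$ in the update is replaced by a fixed nonnegative combination of the last $K$ gradients, and let $T\ge Kd^8$. In the proof of Lemma 1, two calls fall within $K$ steps of each other with probability at most $TK\alpha^2\le1/4$. Otherwise, the steps following a call move each coordinate in one direction, so they merge into a single clipped step. The lower bound then holds with its constant halved.

## 5 Extending the Lower Bound to Proximal Methods

A proximal method can read signs, so its step sizes need not follow a fixed plan. We therefore use a different instance. It has coordinate-wise second-moment bounds, as in Proposition 2.

### 5.1 An Instance with Sparse Signals

Let $\kappa\ge4$, $q=\kappa^{-3}$ and $\pi=\sqrt q/2$. Each coordinate is independently a guard with probability $\pi$. Draw independent uniform signs $a_i$ and independent $\xi_i$ uniform on $[-1,1]$. Define $f$ by (2) with
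$$
\ell(x)=-q\sum_{i\in L}\xi_ix_i,\qquad h(x)=\kappa^{-1/2}\sum_{i\in A}(1-a_ix_i),\qquad\gamma=qd .
$$

At step $t$, the oracle draws a vector $u_t$ with independent entries. For a guard, $u_{t,i}$ is a fair sign. For a signal coordinate, $u_{t,i}=\pm1$ with probability $q(1\pm\xi_i)/2$, and $u_{t,i}=0$ otherwise. The oracle also draws a *repair coin* $r_t\sim\mathrm{Bernoulli}(1/\kappa)$. Using an independent uniform variable, it declares the step *open* with probability $p(x_t)$. It returns
$$
g_t=\begin{cases}-u_t&\text{if the step is open},\\ -\sqrt\kappa\,r_t\,(a\odot\mathbf 1_A)&\text{otherwise.}\end{cases}
$$
This oracle is valid by (G2). Its second moments are at most $1$ on $A$ and at most $q$ on $L$, so $\Gamma\le|A|+d\sqrt q$. By (G3), every open step satisfies
$$
\sum_{i\in A}(1-a_ix_{t,i})\le\frac{6\pi d}\kappa. \tag{6}
$$

Write $\delta_{t,i}=\sup_y|F_{t,i}(y)-y|\in[0,2]$ and $L_t=\{i\in L:u_{t,i}\ne0\}$. We will use the following consequence of Jensen's inequality:
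$$
\mathbb E e^{Y_k}\le1\ \text{ for all }k\le K\quad\Longrightarrow\quad\mathbb E\max_k\,(Y_k)_+\le\ln(K+1). \tag{7}
$$

### 5.2 Displacement on Open Steps

**Lemma 5.** *Every $S$-bit proximal method satisfies*
$$
\mathbb E\sum_{t\text{ open}}\ \sum_{i\in A}\delta_{t,i}\le\frac{50\pi dT}\kappa+2\pi d+32T(S+T).
$$

*Proof.* For a nondecreasing 1-Lipschitz map $M$ of $[-1,1]$ into itself, define its *lost length* as $\lambda(M)=2-(M(1)-M(-1))$. Applying further such maps cannot decrease it. Since $M(y)-y$ is nonincreasing, we have $|M(y)-y|\le\lambda(M)$ for all $y$.

For each $t$, let $t_0$ be the step following the last repair coin equal to $1$ before $t$, or let $t_0=1$ if there is none. Let $M_{t,i}$ be the composition of the maps applied to coordinate $i$ at steps $t_0,\dots,t-1$. Put $e_{t,i}=1-a_iM_{t,i}(a_i)$. Since $x_{t,i}$ lies in the image of $M_{t,i}$, we have $e_{t,i}\le1-a_ix_{t,i}$.

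Condition on $\omega$, $A$, all the vectors $u_s$ and all the repair coins. The signs $a_i$ remain independent and fair. The maps $M_{t,i}$ are determined by $t$, $z_{t_0}$ and the pattern of open steps, which leaves at most $T2^{S+T}$ possibilities. For each fixed possibility, $e_{t,i}\in[0,2]$ has mean $\lambda(M_{t,i})/2$. Using $e^{-y}\le1-y/2$ on $[0,1]$, we get $\mathbb E e^{-e_{t,i}/2}\le e^{-\lambda(M_{t,i})/8}$. By (7), there is a random variable $R\ge0$ with $\mathbb E R\le16(S+T)$ such that, for all $t$,
$$
\sum_{i\in A}\lambda(M_{t,i})\le4\sum_{i\in A}(1-a_ix_{t,i})+R. \tag{8}
$$

Suppose that an open step $s$ is followed by an open step $t$, with $r_s=\dots=r_{t-1}=0$. Then
$$
|F_{s,i}(y)-y|\le|y-M_{s,i}(y)|+|M_{s+1,i}(y)-y|\le2\lambda(M_{t,i}).
$$
By (6) and (8), $\sum_{i\in A}\delta_{s,i}\le48\pi d/\kappa+2R$. At most $1+\sum_tr_t$ open steps are not of this kind, and each contributes at most $2|A|$. Taking expectations proves the lemma. ∎

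The method cannot tell the active signal coordinates from the guards, so the bound transfers to them.

**Lemma 6.** *Every $S$-bit proximal method satisfies*
$$
\mathbb E\sum_{t\text{ open}}\ \sum_{i\in L_t}\delta_{t,i}\le\frac{4q}\pi\,\mathbb E\sum_{t\text{ open}}\ \sum_{i\in A}\delta_{t,i}+2T(S+1).
$$

*Proof.* Condition on $\omega$ and $u_t$. The coordinates with $u_{t,i}\ne0$ include all guards. Independently, each of them is a signal coordinate with odds $(1-\pi)q/\pi\le o$, where $o=q/\pi\le1/4$.

For each state $z$, the displacements $\delta_i(z)$ caused by the gradient $-u_t$ are now fixed. Put
$$
Y_z=\tfrac12\sum_{i\in L_t}\delta_i(z)-2o\sum_{i\in A}\delta_i(z).
$$
For $\delta\in[0,2]$ we have $e^{\delta/2}\le1+\delta$ and $e^{-2o\delta}\le1-o\delta$, so $\mathbb E e^{Y_z}\le1$. Apply (7) over the $2^S$ states and sum over $t$. ∎

### 5.3 Progress on the Signal Coordinates

**Lemma 7.** *Every $S$-bit proximal method satisfies*
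$$
\mathbb E\sum_{i\in L}\xi_ix_{T+1,i}\le T+T\sqrt{qd(S+T)}+\mathbb E\sum_{t\text{ open}}\ \sum_{i\in L_t}\delta_{t,i}.
$$

*Proof.* Fix the instance apart from $\xi_i$, and let $\Psi(\xi_i)=\mathbb E x_{T+1,i}$. This function is Lipschitz, and integration by parts gives
$$
2\,\mathbb E[\xi_i\Psi(\xi_i)]=\mathbb E[(1-\xi_i^2)\Psi'(\xi_i)].
$$
The parameter $\xi_i$ enters the process in two ways. It enters through $p$, which by (G4) and a coupling contributes at most $2T/d$ to $|\Psi'|$. It also enters through the law of $u_{t,i}$, whose log-likelihood derivative times $1-\xi_i^2$ is $v_{t,i}=u_{t,i}-\xi_i|u_{t,i}|$. Hence
$$
2\,\mathbb E\sum_{i\in L}\xi_ix_{T+1,i}\le2T+\sum_t\mathbb E\sum_{i\in L_t}v_{t,i}\,x_{T+1,i}. \tag{9}
$$

Fix $t$. Condition on the instance, the seed, and all oracle randomness except the signs of $u_{t,i}$ for $i\in L_t$. This fixes $x_t$ and whether step $t$ is open. The variables $v_{t,i}$ are independent and centered, with $|v_{t,i}|\le2$ and range of length $2$. If step $t$ is not open, they have no effect on the process, and its term in (9) vanishes.

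Suppose that the step is open. All later maps are determined by the pair $\mu$ consisting of $z_{t+1}$ and the later pattern of open steps. This pair takes at most $2^{S+T}$ values. Let $y_i(\mu)$ be the result of applying those later maps to $x_{t,i}$. For the realized $\mu$, the Lipschitz property gives $|x_{T+1,i}-y_i(\mu)|\le\delta_{t,i}$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables,
$$
\mathbb E\max_\mu\sum_{i\in L_t}v_{t,i}\,y_i(\mu)\le\sqrt{2|L_t|(S+T)} .
$$
Substitute these bounds into (9), and use $\mathbb E|L_t|\le qd$. ∎

Combining Lemmas 5–7 gives
$$
\mathbb E\sum_{i\in L}\xi_ix_{T+1,i}\le C\Big(\frac{qdT}\kappa+qd+T(S+T)+T\sqrt{qd(S+T)}\Big).
$$
Let $S\ge d^{4/9}$ and $\kappa=(d/(2S))^{1/5}$. Then $\kappa^4\le S$, so $\kappa^5(S+\kappa^4)\le d$. Take $T_0=\lfloor c_2\kappa^4\rfloor$. If $c_2$ is a small constant and $\kappa$ exceeds a large constant, the right-hand side at $T_0$ is at most $d/8$.

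Since $\mathbb E\sum_{i\in L}|\xi_i|\ge3d/8$, we obtain $\mathbb E[\ell(x_{T_0+1})-\min\ell]\ge qd/4$. When $|A|>16\pi d$, we replace the instance by the zero problem. This event has probability at most $1/16$, and $\ell-\min\ell\le2qd$ always holds. Lemma 1 therefore applies with $\Delta=qd/8$ and $\Gamma=9d\sqrt q$. It gives error at least $c\sqrt{\kappa/T}$, which proves the following theorem.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $d^{4/9}\le S\le cd$ and $T\ge d/S$,*
$$
\mathcal E_{\rm prox}(d,S,T)\ge\frac{c\,(d/S)^{1/10}}{\sqrt T}.
$$

The minimax error is nonincreasing in $S$, so Theorem 2 and Proposition 1 identify the exact order of the memory that AdaGrad's rate requires.

**Corollary 1.** *Proximal methods with $S(d)$ bits attain error $O(1/\sqrt T)$, uniformly in $d$ and $T$, if and only if $S(d)=\Omega(d)$.*

## 6 Related Work

The optimality of diagonal adaptivity without memory constraints was studied by Duchi et al. (2013) and Levy & Duchi (2019). Guarantees for methods with reduced state were given for SM3 (Anil et al., 2019), blockwise scaling (Zheng & Kwok, 2019), extreme tensoring (Chen et al., 2020), Sketchy (Feinberg et al., 2023), and the row-wise and column-wise methods of Zhang, Yu & Zhao (2026). These are upper bounds for particular algorithms. Chen et al. note that their bound can exceed AdaGrad's by a factor of order $\sqrt d$, and they study the memory trade-off empirically. The Marc preprint (2026) bounds the state dimension needed to reproduce one specific update rule. To our knowledge, none of this work gives a lower bound on optimization error for all methods with a given amount of state.

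A separate line of work, prompted by Woodworth & Srebro (2019), proves memory–query trade-offs for convex optimization (Marsden et al., 2022; Menart et al., 2026). It counts all memory and allows arbitrary algorithms, but it concerns superlinear memory and high accuracy. Our question concerns the sublinear state kept beside the weights. Withholding useful gradients until the query satisfies a hidden constraint is an idea of Marsden et al., and our gate is a version of it.

Several other ingredients have known precedents. Reddi et al. (2018) use a typical bias, canceled by rare large gradients, in their counterexamples for Adam. Lemma 2 is a weighted form of the counting bound for approximate membership (Carter et al., 1978). The integration by parts in Lemma 7 is the fingerprinting argument of Bun et al. (2017). Approximate counters go back to Morris (1978), and Golovin et al. (2013) use them for per-coordinate learning rates. Proposition 2 uses the last-iterate technique of Shamir & Zhang (2013), and it is close in spirit to the robustness of annealing shown by Attia & Koren (2025).

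## 7 Conclusion

In this work, we determined how the state of a second-moment optimizer trades against its sample complexity. Up to logarithms, reducing the state by any factor below $d$ bits multiplies the worst-case number of samples by the same factor, and Row-AdaGrad attains this trade-off. Richer diagonal designs of the same size can therefore gain substantially only by exploiting additional structure in the problem.

Three questions remain open. The first is the optimal exponent for proximal methods, which lies between $1/10$ and $1/2$. The second is whether Theorem 1 holds at horizons much shorter than $d^4$. The third is whether the bounds persist when every stochastic gradient must come from a convex sample loss, which our oracles are not required to satisfy.

## Appendix

### A Proof of Proposition 1

Arrange the coordinates in $k=\lfloor S/4\rfloor$ rows of length at most $n=\lceil d/k\rceil\le16d/S$. Let $y_{t,j}$ be the squared norm of row $j$ of $g_t$. Suppose that row $j$ uses the step size $\eta/s_{t,j}$, where $s_{t,j}>0$ is nondecreasing in $t$. The standard mirror descent bound (Duchi et al., 2011; Zhang, Yu & Zhao, 2026, Section 4.1) states that, for every $x^*\in\mathcal X$,
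$$
\sum_t\langle g_t,x_t-x^*\rangle\le\frac{2n}\eta\sum_js_{T,j}+\frac\eta2\sum_{t,j}\frac{y_{t,j}}{s_{t,j}}. \tag{10}
$$
Put $V_j=\mathbb E\sum_ty_{t,j}$. By (1), $\sum_j\sqrt{V_j}\le\sqrt T$, and hence $\sum_jV_j\le T$.

**Approximate accumulators.** Let $U_t$ be independent uniform variables on $(0,1)$, taken from the seed, and define
$$
Y_{t,j}=\max\Big\{\frac T{k^2},\ \max_{s\le t}\frac{y_{s,j}}{U_s}\Big\}.
$$
A union bound gives $\Pr(\max_sy_{s,j}/U_s>u)\le V_j/u$. Integrating this tail gives $\mathbb E\sqrt{Y_{T,j}}\le\sqrt T/k+2\sqrt{V_j}$, so $\mathbb E\sum_j\sqrt{Y_{T,j}}\le3\sqrt T$.

Given $y=y_{t,j}$ and $Y=Y_{t-1,j}$, the expected value of $\sqrt{Y_{t,j}}-\sqrt Y$ is $y/\sqrt Y$ if $y\le Y$, and $2\sqrt y-\sqrt Y$ otherwise. In both cases it is at least $y/\sqrt{\max\{Y,y\}}\ge y/\sqrt{Y_{t,j}}$. Thus $\mathbb E\sum_{t,j}y_{t,j}/\sqrt{Y_{t,j}}\le3\sqrt T$.

**Encoding.** Let $\lambda_{t,j}$ be the least integer $\lambda\ge0$ with $2^\lambda\sqrt T/k\ge\sqrt{Y_{t,j}}$, capped at $\lceil\log_2k\rceil$. Let $\phi_t$ be the least integer $\phi\ge0$ with $\sum_j(\lambda_{t,j}-\phi)_+\le k$. We use
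$$
s_{t,j}=2^{\max\{\lambda_{t,j},\,\phi_t\}}\,\frac{\sqrt T}k .
$$
The state stores $\phi_t$ and the numbers $(\lambda_{t,j}-\phi_t)_+$ in unary, which takes at most $4k$ bits. Since $\lambda_{t,j}$ and $\phi_t$ are nondecreasing, the state can be updated from $|g_t|$ and $U_t$.

**The two terms.** If $\phi_T\ge1$, its minimality gives
$$
k<\sum_j(\lambda_{T,j}-\phi_T+1)_+\le\sum_j2^{\lambda_{T,j}-\phi_T}.
$$
So $k2^{\phi_T}\le\sum_j2^{\lambda_{T,j}}$ in all cases, and
$$
\mathbb E\sum_js_{T,j}\le4\,\mathbb E\sum_j\sqrt{Y_{T,j}}\le12\sqrt T .
$$
Moreover, $s_{t,j}\ge\min\{\sqrt{Y_{t,j}},\sqrt T\}$, so $\mathbb E\sum_{t,j}y_{t,j}/s_{t,j}\le4\sqrt T$.

With $\eta=\sqrt{12n}$, the expectation of (10) is at most $14\sqrt{nT}$. By convexity, the average iterate has expected error at most $14\sqrt{n/T}\le56\sqrt{d/(ST)}$. ∎

### B Proof of Proposition 2

Let $M=\lfloor T/J\rfloor$. In phase $j=0,\dots,J-1$, run projected SGD with step size $\eta_j=2^{-j}d/\sqrt M$ for a uniformly random number of steps in $\{0,\dots,M-1\}$. Use step size zero for any remaining steps.

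Let $y_j$ be the value of coordinate $i$ at the start of phase $j$. For any $u\in[-1,1]$ determined at that time, the usual SGD inequality gives
$$
\mathbb E[f_i(y_{j+1})-f_i(u)]\le\frac{\mathbb E(y_j-u)^2}{2\eta_jM}+\frac{\eta_j\sigma_i^2}2 .
$$
Put $\bar\sigma_i=\max\{\sigma_i,1/d\}$, and choose the phase $j$ with $\eta_j\bar\sigma_i\sqrt M\in(1/2,1]$. In that phase, take $u$ to be a minimizer of $f_i$. In each later phase, take $u$ to be the value at the start of the phase. Summing the resulting geometric series gives
$$
\mathbb E f_i(y_J)-\min f_i\le\frac2{\eta_jM}+\eta_j\sigma_i^2\le\frac{5\bar\sigma_i}{\sqrt M}.
$$
The proposition follows because $\sum_i\bar\sigma_i\le2$. ∎
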